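\documentclass[11pt,a4paper]{article}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A Short Proof of Approachability in Stackelberg Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blackwell's strategy drives an average vector cost to a convex target by playing optimally in a scalar game, which is determined afresh at each stage by the current average. Kalathil, Borkar and Jain carried this strategy over to irreducible Stackelberg stochastic games, using the theory of stochastic approximation for differential inclusions. We give an elementary proof of their theorem. It examines a single scalar game on each sample path, and its only tools are the contraction principle and the strong law for bounded martingale differences. The same proof works when the agents move simultaneously. We also show that in uni-chain games the choice among optimal policies must be restricted, and we prove the theorem with that restriction.
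\end{abstract}

\section{Introduction}

A controller who must meet several long-run requirements at once, such as bounds on delay and on power, wants an average vector cost to end up in a prescribed set. For repeated games, Blackwell \cite{blackwell} showed how to achieve this against any adversary: project the current average onto the set, and minimize the worst-case cost in the resulting normal direction. In a stochastic game an action also affects the future states. A policy may accept a cost now for a benefit later, so it is not clear that one can change policies at every stage and still collect the benefit.

The first results for stochastic games avoid this question by holding the direction fixed for a while. Shimkin and Shwartz \cite{shimkin} revise it at the visits to a reference state. Milman \cite{milman} and Kamal \cite{kamal} revise it at the ends of growing blocks of stages. Kalathil, Borkar and Jain \cite[Theorem 1]{KBJ} showed that it can be revised at every stage in a Stackelberg game, where the adversary moves after seeing the controller's action. Theirs is the only proof of this statement that we know. It derives the upper semicontinuity of several set-valued maps from two nested dynamic programs. It then passes to a differential inclusion, by averaging over controlled Markov noise, and concludes with a Lyapunov function and the theory of chain transitive sets \cite{BHS,borkar}.

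The proof given here stays in discrete time and needs none of this theory. Take a limit point of the averages that is farthest from the target, and consider only the scalar game belonging to that point. The policies used near the point are almost optimal in this game. By irreducibility, they almost satisfy its dynamic programming equation \emph{at every state}, so switching among them does no harm. Summing over a window of stages gives a contradiction. Since just one solution of the equation is used, we need neither its uniqueness nor its continuity in the direction.

The ingredients have precedents. Kamal \cite[Lemma 17]{kamal} uses a farthest limit point to finish the analysis of his block scheme, after constructing limiting trajectories in continuous time. The dynamic programming equation for irreducible games goes back to Hoffman and Karp \cite{HK}, and we reprove its solvability by the usual vanishing discount argument. Measuring a policy by its defect in this equation, with a martingale as remainder, is standard for Markov decision processes (MDPs); see Mandl \cite{mandl} and \cite[Chapter 8]{puterman}. Ortner \cite{ortner} showed that optimal policies of one irreducible MDP can be mixed freely. Our contributions are: (i) a way of combining these ideas that proves the main theorem of \cite{KBJ} directly, and (ii) its extensions to simultaneous moves and to uni-chain games. The further results of \cite{KBJ}, on non-convex targets and on Q-learning, are not treated here.

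Section 2 fixes the model. Section 3 states and proves the theorem, Section 4 gives the two extensions, and Section 5 concludes. The Appendix solves the dynamic programming equation.

\section{Preliminaries}

The state space $\mathcal S$ and the action sets $\mathcal A^1,\mathcal A^2$ are finite. At stage $n\ge1$, in state $s_n$, agent 1 chooses $a^1_n$. Agent 2 sees this choice and chooses $a^2_n$. With $a_n=(a^1_n,a^2_n)$, agent 1 incurs the cost $\underline c(s_n,a_n)\in\mathbb R^K$, and $s_{n+1}$ is drawn from $p(s_n,a_n,\cdot)$. Strategies may be randomized and may depend on the past play. We rescale so that $\|\underline c(s,a)\|\le1$ in the Euclidean norm, and put
\[
x_0=0,\qquad x_n=\frac1n\sum_{m=1}^n\underline c(s_m,a_m).
\]
The distance from $x$ to a set $D$ is written $\|x-D\|$.

\begin{definition}[Approachable Set]
A non-empty closed set $D$ is approachable if agent 1 has a strategy under which $\|x_n-D\|\to0$ almost surely, whatever the initial state and the strategy of agent 2.
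\end{definition}

A \emph{stationary pair} $\pi=(\pi^1,\pi^2)$ consists of distributions $\pi^1(\cdot|s)$ on $\mathcal A^1$ and $\pi^2(\cdot|s,a^1)$ on $\mathcal A^2$. These pairs form a compact set. The transition matrix $Q_\pi$ and the mean cost $\underline c_\pi(s)$ are obtained by averaging $p(s,a,\cdot)$ and $\underline c(s,a)$ with the weights $\pi^1(a^1|s)\pi^2(a^2|s,a^1)$. We regard functions on $\mathcal S$ as column vectors, compare them pointwise, and identify numbers with constant functions.

\begin{assumption}\label{ass:irr}
For every stationary pair $\pi$, the matrix $Q_\pi$ is irreducible.
\end{assumption}

We use two consequences of this assumption.
\begin{enumerate}
\item Each $Q_\pi$ has a unique invariant distribution $\eta_\pi$, which is positive. Limits of invariant distributions are invariant, so $\eta_\pi$ is continuous in $\pi$. Hence
\[
\theta:=\min_{\pi,s}\eta_\pi(s)>0.
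\]
\item Only constant functions satisfy $Q_\pi u=u$. Fix a state $o$. Then $\|Q_\pi u-u\|_\infty$ does not vanish on the compact set $\{(\pi,u):u(o)=0,\ \|u\|_\infty=1\}$. Hence there is $B<\infty$ with
\begin{equation}\label{eq:B}
\|u-u(o)\|_\infty\le B\,\|Q_\pi u-u\|_\infty\qquad\text{for all }\pi\text{ and }u.
\end{equation}
\end{enumerate}

\section{Approachability of Convex Sets}\label{sec:main}

In this section Assumption \ref{ass:irr} is in force and $D$ is non-empty, closed and convex. A unit vector $\lambda$ defines a scalar game, whose stage cost, worst-case ergodic cost and value are
\[
r^\lambda_\pi(s)=\langle\underline c_\pi(s),\lambda\rangle,\qquad
J_\lambda(\pi^1)=\max_{\pi^2}\eta_\pi r^\lambda_\pi,\qquad
g_\lambda=\min_{\pi^1}J_\lambda(\pi^1).
\]
All three are $1$-Lipschitz in $\lambda$. For $x\notin D$, let $P_D(x)$ be the point of $D$ nearest to $x$, and set
\[
\lambda(x)=\frac{x-P_D(x)}{\|x-P_D(x)\|},\qquad
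c^*(x)=g_{\lambda(x)},\qquad
\Pi^1(x)=\arg\min_{\pi^1}J_{\lambda(x)}(\pi^1).
\]
By convexity, $\lambda(\cdot)$ is continuous outside $D$, and $P_D(x)$ maximizes $\langle\cdot,\lambda(x)\rangle$ over $D$. Therefore
\begin{equation}\label{eq:support}
\langle y,\lambda(x)\rangle\le\langle P_D(x),\lambda(x)\rangle+\|y-D\|
\qquad\text{for all }y,\text{ with equality at }y=x.
\end{equation}

\begin{theorem}[Kalathil, Borkar and Jain]\label{thm:main}
(i) (Sufficient Condition) The set $D$ is approachable if
\begin{equation}\label{eq:cond}
c^*(x)\le\langle P_D(x),\lambda(x)\rangle\qquad\text{for all }x\notin D.
\end{equation}
(ii) (Strategy for Approachability) Under \eqref{eq:cond}, agent 1 approaches $D$ by drawing $a^1_n$ from $\pi^1_n(\cdot|s_n)$, where $\pi^1_n$ is any member of $\Pi^1(x_{n-1})$. The member may be selected as an arbitrary function of the history. When $x_{n-1}\in D$, any policy may be used.
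\end{theorem}

In \cite{KBJ}, condition \eqref{eq:cond} is phrased through an occupation measure that attains $c^*(x)$, and the proof there uses it in the form above. Our indexing is that of the recursion in \cite{KBJ}: each action is based on the latest available average.

The proof needs three facts. The first is the classical dynamic programming equation. Define
\[
(T_\lambda u)(s)=\min_{\pi^1}\max_{\pi^2}\,(r^\lambda_\pi+Q_\pi u)(s).
\]
The expression at $s$ involves only what $\pi$ prescribes at $s$. So one $\pi^1$ attains the minimum at all states, and against any $\pi^1$, one $\pi^2$ attains the maximum at all states.

\begin{proposition}\label{prop:dp}
For every unit vector $\lambda$ there is $h:\mathcal S\to\mathbb R$ with $T_\lambda h=h+g_\lambda$.
\end{proposition}

The short proof is in the Appendix. The second fact is the key step: the function $h$ belonging to $x$ also serves for every policy that agent 1 may use near $x$.

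\begin{proposition}\label{prop:key}
Let $x,y\notin D$ and $\lambda=\lambda(x)$, and let $T_\lambda h=h+g_\lambda$. For every $\pi^1\in\Pi^1(y)$ and every $\pi^2$,
\begin{equation}\label{eq:key}
r^\lambda_\pi+Q_\pi h-h\le c^*(x)+L\,\|\lambda(y)-\lambda(x)\|,
\end{equation}
where $L=2/\theta$.
\end{proposition}

\begin{proof}
Put $\mu=\lambda(y)$ and $\epsilon=\|\mu-\lambda\|$. Then
\[
J_\lambda(\pi^1)\le J_\mu(\pi^1)+\epsilon=g_\mu+\epsilon\le g_\lambda+2\epsilon.
\]
It suffices to treat a $\pi^2$ that maximizes the left side of \eqref{eq:key} at all states. For this $\pi^2$ we have $r^\lambda_\pi+Q_\pi h\ge T_\lambda h$, so $f:=r^\lambda_\pi+Q_\pi h-h-g_\lambda$ is non-negative. Since $\eta_\pi Q_\pi=\eta_\pi$, every state $s$ satisfies
\[
\theta f(s)\le\eta_\pi f=\eta_\pi r^\lambda_\pi-g_\lambda\le J_\lambda(\pi^1)-g_\lambda\le2\epsilon.\qedhere
\]
\end{proof}

The third fact relates the left side of \eqref{eq:key} to the realized costs. Fix any two strategies and an initial state. Given the history up to and including $s_m$, the agents act at stage $m$ as some stationary pair $\pi_m$ would act at $s_m$. This pair depends on the history. Under the strategy of Theorem \ref{thm:main}, we take its first component to be the selected policy $\pi^1_m$.

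\begin{proposition}\label{prop:lln}
Almost surely, simultaneously for all unit vectors $\lambda$ and all $h:\mathcal S\to\mathbb R$,
\begin{equation}\label{eq:lln}
n\langle x_n,\lambda\rangle=\sum_{m=1}^n(r^\lambda_{\pi_m}+Q_{\pi_m}h-h)(s_m)+o(n).
\end{equation}
\end{proposition}

\begin{proof}
The finitely many sequences
\[
\underline c(s_m,a_m)-\underline c_{\pi_m}(s_m)\qquad\text{and}\qquad
I\{s_{m+1}=s\}-Q_{\pi_m}(s_m,s),\quad s\in\mathcal S,
\]
are bounded martingale differences. By the strong law, their partial sums are $o(n)$ outside a single null set. Outside that set, by linearity, the sum in \eqref{eq:lln} equals
\[
\sum_{m=1}^n\big(\langle\underline c(s_m,a_m),\lambda\rangle+h(s_{m+1})-h(s_m)\big)+o(n),
\]
and the terms in $h$ telescope.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (ii) implies part (i). To prove (ii), fix a sample path on which Proposition \ref{prop:lln} holds, and suppose that $\rho:=\limsup_n\|x_n-D\|>0$. The sequence $\{x_n\}$ is bounded, so it has a limit point $x$ with $\|x-D\|=\rho$. Put $\lambda=\lambda(x)$ and $M=\langle x,\lambda\rangle$. By \eqref{eq:support} and \eqref{eq:cond},
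\[
\limsup_n\,\langle x_n,\lambda\rangle=M=\langle P_D(x),\lambda\rangle+\rho\ge c^*(x)+\rho.
\]
Take $h$ from Proposition \ref{prop:dp}. Choose $\delta\in(0,1)$ so small that, whenever $\|y-x\|\le3\delta$, the point $y$ is outside $D$ and the right side of \eqref{eq:key} is at most $M-\rho/2$.

Let $n\to\infty$ along a subsequence on which $x_n\to x$, and put $k=\lceil(1-\delta)n\rceil$. For $k\le m\le n$,
\[
\|x_n-x_m\|=\frac1n\Big\|\sum_{j=m+1}^n\big(\underline c(s_j,a_j)-x_m\big)\Big\|\le2\delta.
\]
So for large $n$ the points $x_k,\dots,x_{n-1}$ all lie within $3\delta$ of $x$. By Proposition \ref{prop:key}, the terms of \eqref{eq:lln} with $k<m\le n$ are then at most $M-\rho/2$. Subtracting \eqref{eq:lln} at time $k$ from \eqref{eq:lln} at time $n$ gives
\[
n\langle x_n,\lambda\rangle\le k\langle x_k,\lambda\rangle+(n-k)(M-\rho/2)+o(n).
\]
Divide by $n$ and take upper limits. We obtain $M\le(1-\delta)M+\delta(M-\rho/2)<M$, a contradiction.
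\end{proof}

The known converse \cite{shimkin,KBJ} also follows from \eqref{eq:lln}.

\begin{proposition}[Necessary Condition]\label{prop:nec}
If $D$ is approachable, then \eqref{eq:cond} holds.
\end{proposition}

\begin{proof}
Fix $x\notin D$, put $\lambda=\lambda(x)$, and take $h$ from Proposition \ref{prop:dp}. Let agent 2 answer $a^1$ in state $s$ by an $a^2$ that maximizes $\langle\underline c(s,a),\lambda\rangle+\sum_{s'}p(s,a,s')h(s')$. Whatever agent 1 does, each term of the sum in \eqref{eq:lln} is at least $g_\lambda$. So $\liminf_n\langle x_n,\lambda\rangle\ge c^*(x)$ almost surely. If agent 1 approaches $D$, then \eqref{eq:support} bounds this lower limit by $\langle P_D(x),\lambda\rangle$.
\end{proof}

\begin{remark}
The point $x$ in the proof of Theorem \ref{thm:main} depends on the whole sample path, and so do $\lambda$ and $h$. This is legitimate because the null set in Proposition \ref{prop:lln} is chosen before $\lambda$ and $h$.
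\end{remark}

\section{Extensions}

Neither extension is needed for Theorem \ref{thm:main}.

\subsection{Simultaneous Move Stochastic Games}

Suppose that agent 2 must choose $a^2_n$ without seeing $a^1_n$. In all the definitions, restrict $\pi^2$ to the form $\pi^2(\cdot|s)$. The stationary pairs still form a compact set, their choices at different states are still unrelated, and they still describe the play at each stage given the history. Propositions \ref{prop:dp}--\ref{prop:lln} use nothing else about the order of moves. So under Assumption \ref{ass:irr}, Theorem \ref{thm:main} holds with the same proof. In Proposition \ref{prop:nec}, agent 2 uses an optimal mixed action in the matrix game whose value is $(T_\lambda h)(s)$.

The action sets may also depend on the state. In particular, the theorem covers irreducible switching-controller games, a case left open in \cite[Section 4.2]{KBJ}.

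\subsection{Uni-chain Stochastic Games}

Theorem 1 of \cite{KBJ} is stated under Assumption \ref{ass:irr}, but the surrounding text asserts that the following weaker assumption is enough.

\begin{assumption}\label{ass:uni}
For every deterministic stationary pair $\pi$, the matrix $Q_\pi$ has exactly one recurrent class.
\end{assumption}

This needs a qualification, because an optimal policy may act badly at its own transient states.

\begin{example}
Let $\mathcal S=\mathcal A^1=\{0,1\}$, give agent 2 a single action, and take $K=1$, $D=(-\infty,0]$ and $\underline c(s,a^1)=sa^1$. From state $0$, action $a^1$ leads to state $a^1$. From state $1$, both actions lead to state $0$. Assumption \ref{ass:uni} holds. The policies $a^1=s$ and $a^1=1-s$ both have ergodic cost $0$. So \eqref{eq:cond} holds, and both policies belong to $\Pi^1(x)$ for all $x>0$. Use the first when $x_{n-1}\le1/2$ and the second otherwise. Starting from $s_1=1$, the action is always $1$ and the costs are $1,0,1,0,\dots$. Thus $x_n\to1/2\notin D$.
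\end{example}

The remedy is to use the minimizers in the dynamic programming equation. Under Assumption \ref{ass:uni}, randomized pairs also have one recurrent class, since two disjoint closed sets would remain closed under a deterministic pair chosen from the supports. Hence $\eta_\pi$ is still unique and continuous, and $Q_\pi u=u$ still forces $u$ to be constant. So \eqref{eq:B} and Propositions \ref{prop:dp} and \ref{prop:lln} remain valid. Only the positivity of $\theta$ is lost.

For $x\notin D$, fix a solution $h$ of Proposition \ref{prop:dp} for $\lambda(x)$. Let $\Pi^1_0(x)$ be the set of policies $\pi^1$ that attain the minimum in $T_{\lambda(x)}h$ at all states. It is a non-empty subset of $\Pi^1(x)$, by the last paragraph of the Appendix. Under Assumption \ref{ass:irr} the two sets coincide, by Proposition \ref{prop:key} with $y=x$.

\begin{theorem}
Under Assumption \ref{ass:uni}, part (i) of Theorem \ref{thm:main} holds, and part (ii) holds with $\Pi^1_0$ in place of $\Pi^1$.
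\end{theorem}

\begin{proof}
We need only establish \eqref{eq:key}, with some constant $L$, for $\pi^1\in\Pi^1_0(y)$. Let $h$ and $h'$ be the solutions for $\lambda=\lambda(x)$ and $\mu=\lambda(y)$. Put $u=h-h'$ and $\epsilon=\|\lambda-\mu\|$.

Form a pair $\sigma$ from a minimizer in $T_\lambda h$ and a reply that maximizes $r^\mu_\sigma+Q_\sigma h'$. Then
\[
r^\lambda_\sigma+Q_\sigma h\le h+g_\lambda,\qquad r^\mu_\sigma+Q_\sigma h'\ge h'+g_\mu,
\]
so $Q_\sigma u-u\le2\epsilon$. By symmetry, another pair $\sigma'$ has $Q_{\sigma'}u-u\ge-2\epsilon$. The intermediate value theorem, applied at each state separately, gives a pair $\tau$ with $\|Q_\tau u-u\|_\infty\le2\epsilon$. By \eqref{eq:B}, $\|u-u(o)\|_\infty\le2B\epsilon$. Hence, for $\pi^1\in\Pi^1_0(y)$ and any $\pi^2$,
\[
r^\lambda_\pi+Q_\pi h-h\le r^\mu_\pi+Q_\pi h'-h'+(1+4B)\epsilon\le g_\mu+(1+4B)\epsilon\le g_\lambda+(2+4B)\epsilon.\qedhere
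\]
\end{proof}

\section{Conclusion}

In an irreducible game, a policy that is nearly optimal on average is nearly optimal at each state. This fact, applied at one extremal limit point, is enough to justify Blackwell's strategy with a revision at every stage, for either order of play considered above. The argument is by contradiction and gives no rate of convergence. It also uses convexity, both in \eqref{eq:support} and in the continuity of $\lambda(\cdot)$, so it does not extend as it stands to non-convex targets.

\bigskip
\noindent\textbf{\large APPENDIX}

\begin{proof}[Proof of Proposition \ref{prop:dp}]
We omit $\lambda$ from the notation. The map $T$ is non-expansive in $\|\cdot\|_\infty$ and commutes with the addition of constants. For $\alpha>0$, the contraction principle gives $u_\alpha$ with $Tu_\alpha=(1+\alpha)u_\alpha$. Since $\|Tu_\alpha\|_\infty\le1+\|u_\alpha\|_\infty$, we have $\|\alpha u_\alpha\|_\infty\le1$.

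Choose $\pi$ with $Tu_\alpha=r_\pi+Q_\pi u_\alpha$. Then $Q_\pi u_\alpha-u_\alpha=\alpha u_\alpha-r_\pi$ has norm at most $2$. By \eqref{eq:B}, $h_\alpha:=u_\alpha-u_\alpha(o)$ has norm at most $2B$. So $(h_\alpha,\alpha u_\alpha(o))$ converges to some $(h,\kappa)$ along a sequence $\alpha\downarrow0$. Passing to the limit in $Th_\alpha=(1+\alpha)h_\alpha+\alpha u_\alpha(o)$ gives $Th=h+\kappa$.

If $\pi^1$ attains the minimum in $Th$ at all states, then $r_\pi+Q_\pi h-h\le\kappa$ for every $\pi^2$. Multiplying by $\eta_\pi$ gives $J(\pi^1)\le\kappa$. On the other hand, every $\pi^1$ has a reply with $r_\pi+Q_\pi h-h\ge\kappa$, which gives $J(\pi^1)\ge\kappa$. Hence $\kappa=g$.
\end{proof}

\end{document}
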